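# A Square Root Law for the Failure of Strong Uniqueness in Random Nonlinear Discrete Approximation

Claude

*Autonomous unpublished manuscript*

**Summary.** In a polyhedral norm, a minimum of an approximation problem with $p$ parameters can be strongly unique only if the subdifferential of the norm at the residual has rank at least $p+1$. We call the shortfall the deficiency. When the residuals are independent Gaussian measurements of a smooth nondegenerate model, we give an exact formula for the mean number of local minima of each deficiency. For overdetermined Kostlan polynomial systems of degree $d$ it follows that, with high probability, every local minimum has deficiency at most $(1+o(1))\sqrt{2p\log_3d}$, whatever the polyhedral norm and the number of residuals. A similar bound holds for noisy Gaussian measurements of fixed rank matrices and of holomorphic models, subject to bounds on degree, size and curvature. In the $L_1$ norm the exponent $1/2$ is shown to be best possible, for mean counts at fixed degree and in probability for forms of high degree on the sphere.

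*Subject Classifications:* AMS: 65D15, 41A52, 60G60.

## 1. Introduction

This paper concerns the local minima of

$$\|f(x)\|,\qquad x\in U, \tag{1.1}$$

where $U$ is an open subset of $R^p$ or a $p$-dimensional manifold, $f:U\to R^n$ is smooth, and $n>p$. The norm is polyhedral: $\|r\|=\max_{v\in P}v^Tr$ for a symmetric polytope $P$ with $0$ in its interior. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $c,C$ for positive absolute constants which may change from line to line.

A local minimum $x^*$ is *strongly unique* if $\|f(x)\|\ge\|f(x^*)\|+\gamma|x-x^*|$ near $x^*$ for some $\gamma>0$. The generalised Gauss-Newton method replaces the current point $y$ by a solution of the linear subproblem (LSP)

$$\min_x\|f(y)+f'(y)(x-y)\|.$$

It is *second order convergent* at $x^*$ if all solutions of the LSP satisfy $|x-x^*|=O(|y-x^*|^2)$ as $y\to x^*$. Cromme [6] proved that strong uniqueness is sufficient for this; see [4] for extensions.

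Jittorntrum and Osborne [13] connected the condition with the geometry of the norm. For $r\ne0$ the subdifferential $\partial\|r\|$ is a face of $P$, whose rank is one more than its dimension. They showed that strong uniqueness requires rank at least $p+1$, and noted that second order convergence is lost when the rank is smaller. We therefore define the *deficiency*

$$k(x)=p-\dim\partial\|f(x)\|. \tag{1.2}$$

In the $L_1$ norm, $p-k$ residuals vanish. In the maximum norm, $p+1-k$ residuals are extremal.

For linear problems in general position $k=0$ at the minimum. This is the count in the classical interpolation and alternation theorems. For nonlinear problems every value up to $p$ can occur, and the local theory does not say which values to expect in a large problem. We study this question for

$$f(x)=A\psi(x). \tag{1.3}$$

Here $A$ is an $n\times N$ matrix of independent standard Gaussian entries, and $\psi:U\to R^N$ is a $C^\infty$ map such that $\psi,\partial_1\psi,\dots,\partial_p\psi$ are everywhere linearly independent.

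The choice $U=R^p$, $\psi(x)=(1,x)^{\otimes d}$ gives a *Kostlan system*: $n$ independent Gaussian polynomials with covariance $(1+x^Ty)^d$. This is the usual average case model for polynomial equations [18]. Let $\xi$ be a standard Gaussian vector in $R^n$, and put

$$b=\max_{v\in P}|v|,\qquad D=(E\|\xi\|/b)^2 .$$

Thus $D$ is the Dvoretzky dimension of the norm. For the $L_1$ norm, $D=2n/\pi$.

**Theorem 1.1.** *Let $f$ be a Kostlan system with $d\ge2$ and $n>p\ge2$, and let $\|\cdot\|$ be any polyhedral norm.*

(i) *For each $\varepsilon>0$ there are $c_\varepsilon>0$ and $p_\varepsilon$, depending only on $\varepsilon$, with the following property. If $p\ge p_\varepsilon$ then, with probability at least $1-e^{-c_\varepsilon p}$, every local minimum of* (1.1) *satisfies*

$$k\le(1+\varepsilon)\sqrt{2p\log_3d}.$$

(ii) *If $D\ge Cp\log d$ then, with probability at least $1-Cp/\sqrt D$, there is exactly one local minimum and it is strongly unique.*

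At fixed degree, the classical count thus survives with an error $O(\sqrt p)$ at all local minima at once. The bound involves neither $n$ nor the number of faces of $P$.

The second theorem treats deterministic models under random measurement. An immersion $\phi$ of $U$ in a Euclidean space is *austere* [11] if, for each $x$ and each normal vector $\nu$, the eigenvalues of $\nu^T\phi''(x)$ relative to $\phi'(x)^T\phi'(x)$ are symmetric about $0$, counted with multiplicity. For unit $\nu$ these eigenvalues are the principal curvatures. Matrices of a given rank and holomorphic immersions are examples (Example 3.1).

**Theorem 1.2.** *Let $\phi$ be a smooth austere immersion, $z$ any vector, $\sigma>0$, $n>p\ge2$, and*

$$f(x)=A(\phi(x)-z)+\sigma\xi,$$

*with $\xi$ independent of $A$. Suppose that, for some $\kappa\ge2$ and $\Delta\ge1$,*

(a) *throughout $U$, $|\phi-z|\le\kappa\sigma$ and the principal curvatures are at most $\kappa/\sigma$;*

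(b) *the equations $f_1=\dots=f_p=0$ have on average at most $\Delta$ solutions in $U$.*

*Then for any polyhedral norm, with probability at least $1-e^{-p}$, every local minimum of* (1.1) *satisfies*

$$k\le C\Big(\sqrt{p\log(2n/p)+\log\Delta}+\log\kappa\Big).$$

Both theorems come from an exact counting formula, proved in Sect. 2, which separates the model from the norm. They are deduced in Sect. 3. Lower bounds are given in Sect. 4.

The underlying mechanism is that a random $k\times k$ symmetric matrix is positive definite with probability about $e^{-ck^2}$. Dedieu and Malajovich [8] used this to bound the number of minima of a single random polynomial. Square root bounds for the support of local optima of a random quadratic form on a simplex are due to Kingman [14] and to Chen and Pittel [5]. In the physics of jamming the analogue of $k=0$ is called isostaticity [9].

We count by the Kac-Rice formula. It has been applied to smooth fitting problems in [15], and to a family of sharp minima of a nonsmooth problem in [19]. Our separation of model and norm is in the spirit of the Gaussian kinematic formula [1], which concerns Euler characteristics and so does not isolate minima. We know of no earlier bound on the deficiency which is uniform over polyhedral norms.

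## 2. Counting Minima by the Rank of the Subdifferential

This section has two aims:

(i) to show that, almost surely, the deficiency decides both strong uniqueness and second order convergence;

(ii) to compute the mean of $N_k$, the number of local minima of deficiency $k$.

We use the Kac-Rice formula [2, Chap. 6] in its finite dimensional form. Let $\omega$ be a standard Gaussian vector and $Z(y)=L(y)\omega\in R^m$, where $L(y)$ is onto and is smooth in $y$. By Sard's theorem, $0$ is almost surely a regular value of $Z$. In particular $Z$ has no zeros if $y$ has fewer than $m$ components. If $y$ has $m$ components then, for Borel $\chi\ge0$,

$$E\sum_{Z(y)=0}\chi(y,\omega)=\int E\big[\chi\,|\det Z'(y)|\ \big|\ Z(y)=0\big]\,p_{Z(y)}(0)\,dy, \tag{2.1}$$

where $p_{Z(y)}$ is the density of $Z(y)$. On a manifold we work in charts.

Let $F$ be a proper face of $P$ of dimension $q$. Let $v_F$ be the point of its affine hull nearest to $0$, and put $e=v_F/|v_F|$. Let the columns of $Q$ be an orthonormal basis for the directions of $F$. The cone $C_F=\{r;\ \partial\|r\|=F\}$ is open in $\ker Q^T$. The vector $a=A^Te$ and the matrix $B=Q^TA$ are independent and standard Gaussian. For $\mu\in R^q$ put

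$$Z_F(x,\mu)=\big(\psi'(x)^T(a+B^T\mu),\ B\psi(x)\big),\qquad v=|v_F|(e+Q\mu). \tag{2.2}$$

Every local minimum is *stationary*, that is, $v^Tf'(x)=0$ for some $v\in\partial\|f(x)\|$. Stationary points with face $F$ correspond to zeros of $Z_F$ with $v\in F$ and $f(x)\in C_F$. At such a zero put

$$W=(a+B^T\mu)^T\psi''(x),\qquad Y=B\psi'(x),\qquad K=\ker Y.$$

A subscript $K$ denotes restriction of a quadratic form to $K$. We have

$$|\det Z_F'|=\left|\det\begin{bmatrix}W&Y^T\\Y&0\end{bmatrix}\right|=\det(YY^T)\,|\det W_K|. \tag{2.3}$$

**Lemma 2.1.** *Almost surely $f\neq0$ and $k\ge0$ throughout $U$, and the following hold at every stationary point $x$.*

(i) *The multiplier $v$ is unique, $\dim K=k$, and $x$ is a local minimum iff $W_K\succ0$.*

(ii) *If $k=0$ then $x$ is a strongly unique minimum, so the Gauss-Newton method is second order convergent at $x$.*

(iii) *If $k\ge1$ then there is $\delta>0$ such that, for all $y$ near $x$, the LSP has a solution at distance at least $\delta$ from $x$. Hence second order convergence and strong uniqueness both fail.*

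*Proof.* The systems $A\psi=0$, and $B\psi=0$ for $q>p$, are overdetermined and almost surely have no solutions. All zeros of the finitely many maps $Z_F$ are regular. By (2.3), $Y$ has rank $q$ and $W_K$ is nonsingular, so $v$ is unique and $\dim K=k$. The relative boundary of $F$ corresponds to a null set of $\mu$. Hence (2.1) shows that $v$ lies in the relative interior of $F$.

Near $x$, on the manifold $B\psi=0$, we have $f\in C_F$ and so $\|f\|=v^Tf$. The function $v^Tf$ has gradient $0$ and Hessian $|v_F|W$ at $x$. Thus $W_K\succ0$ at a local minimum.

Conversely, since $v$ is relatively interior, there is $\gamma>0$ with

$$\|f(y)\|\ge v^Tf(y)+\gamma|B\psi(y)|, \tag{2.4}$$

and equality holds at $y=x$. For any $M$, the last term is at least $M|B\psi(y)|^2$ near $x$. If $W_K\succ0$ then $|v_F|W+2MY^TY\succ0$ for large $M$. This proves (i). If $k=0$ then $Y$ is invertible, and (2.4) gives (ii).

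For (iii), choose $\delta$ so that the linearised residual has its subdifferential inside $F$ whenever $y$ and the variable of the LSP are within $\delta$ of $x$. As $q<p$, there is $t\ne0$ with $Q^Tf'(y)t=0$. Within the $\delta$-ball the objective of the LSP is affine in the direction $t$. Any solution inside the ball can therefore be moved to its boundary. $\square$

*Remark.* The deficiency measures how much second derivative information has to be added. Once $F$ is known, Newton's method for minimizing $a^T\psi$ subject to $B\psi=0$ is second order convergent. Its step uses $W$ only through the $k$ products of $W$ with a basis of $K$ [16].

To state the counting formula we need some geometry of the model. Write $\rho=|\psi|$ and $\hat\psi=\psi/\rho$. Give $U$ the metric and volume induced by the immersion $\hat\psi$. At a given point take coordinates which are orthonormal there, and put $\ell=\nabla\log\rho$. Then

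$$\psi'/\rho=\hat\psi'+\hat\psi\ell^T,\qquad \psi''/\rho\equiv\Psi+S\hat\psi\pmod{\operatorname{range}\psi'}. \tag{2.5}$$

The second relation defines a scalar quadratic form $S$ and a vector valued form $\Psi$ whose values are orthogonal to $\psi$ and to the range of $\psi'$.

Let $\eta>0$ and $u\ge0$ be parameters, and let $q=p-k$. With $g$ standard Gaussian in $R^N$, put

$$H=g^T\Psi+\eta S. \tag{2.6}$$

Independently of $g$, take a $q\times p$ matrix with rows $\zeta_1-u\eta\ell,\zeta_2,\dots,\zeta_q$, where the $\zeta_i$ are independent standard Gaussian vectors. Reweight its law by the Gram determinant of the rows, and let $K$ be its kernel. For $q=0$ take $K=R^p$.

The law of $K$ is invariant under orthogonal maps fixing $\ell$. For $q\ge1$, given the first row, $K$ is uniformly distributed in the orthogonal hyperplane. If also $p\geq2$, the projection $\ell_K$ of $\ell$ on $K$ therefore satisfies

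$$E|\ell_K|^2\le k|\ell|^2/(p-1). \tag{2.7}$$

Put $\det_+X=\det X$ if $X\succ0$, and $\det_+X=0$ otherwise. This function is monotone in the semidefinite order, and it equals $1$ for the empty matrix. Define

$$w_m(t)=e^{-\eta^2t^2/2}\big(1+u^2\eta^2t^2/m\big),$$

$$I_m=\int_{R^m}\frac{w_m(|y|)\,dy}{(1+|y|^2)^{(m+1)/2}},\qquad J_k=\int_Uw_p(|\ell|)\,E\,{\det}_+H_K\ d\mathrm{vol},$$

with $I_0=1$. None of these quantities involves $n$ or the norm.

The norm enters through the *linear* problem $\min_{x\in R^q}\|A\psi(x)\|$ with $\psi=(1,x)$. Here $W=0$, so by Lemma 2.1 there is almost surely a single minimum, of deficiency $0$. At this minimum put

$$\eta=\frac{\|A\psi\|}{|v|\,|\psi|},\qquad u=\frac{|v-v_F|}{|v_F|}. \tag{2.8}$$

Write $E_q$ for expectation over this pair. Note that $u=0$ when $q=0$.

**Theorem 2.1.** *For every model* (1.3), *every polyhedral norm, and $0\le k\le p$,*

$$E N_k=E_{p-k}\,R_k(\eta,u),\qquad R_k=\binom pk(2\pi)^{-k/2}\frac{J_k}{I_{p-k}}. \tag{2.9}$$

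*Proof.* Fix a face $F$ of dimension $q=p-k$. Apply (2.1) to $Z_F$, with $\chi$ the indicator of the conditions $v\in F$, $f(x)\in C_F$ and $W_K\succ0$. The integrand is a density on $U$, so it can be evaluated in orthonormal coordinates at $x$. The powers of $\rho$ in the determinant and in the Gaussian density cancel, so we take $\rho=1$. Put

$$u=|\mu|,\qquad s=a^T\hat\psi,\qquad \eta=s/\sqrt{1+u^2}.$$

At a counted zero $\|f\|=|v_F|s$ and $|v|=|v_F|\sqrt{1+u^2}$, so this notation agrees with (2.8). We condition on $s$, which has the standard normal density $\varphi$. There are four factors.

(a) The vector $B\hat\psi$ has density $(2\pi)^{-q/2}$ at $0$. Given $s$ and $B\hat\psi=0$, the event $f(x)\in C_F$ depends only on the component of $A\hat\psi$ orthogonal to $e$ and the range of $Q$. That component is independent of $a$ and $B$. The event has a probability $\chi_F(s)$ which depends only on $F$ and $s$, and which vanishes for $s\le0$.

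(b) Now $Y=B\hat\psi'$, and by (2.5) the first component of $Z_F$ is $\hat\psi'^Ta+Y^T\mu+s\ell$. Its density at $0$ is

$$\big(2\pi(1+u^2)\big)^{-p/2}e^{-\eta^2|\ell|^2/2}.$$

(c) Rotate $R^q$ so that $\mu=(u,0,\dots,0)$. Given $Z_F=0$, the first row of $Y$ is distributed as $(\zeta_1-u\eta\ell)/\sqrt{1+u^2}$, and the other rows remain independent and standard Gaussian. Orthogonalising the rows in turn gives

$$E\det(YY^T)=\frac{p!}{k!}\cdot\frac{1+u^2\eta^2|\ell|^2/p}{1+u^2}.$$

This also holds for $q=0$.

(d) By (2.5), $W=(a+B^T\mu)^T\Psi+sS$ when $Z_F=0$. The values of $\Psi$ are orthogonal to $\hat\psi$ and to the range of $\hat\psi'$. Hence, given $s$, $W$ is independent of the variables in (a)–(c) and is distributed as $\sqrt{1+u^2}\,H$. This contributes a factor $(1+u^2)^{k/2}$ to $\det W_K$.

Multiply these factors using (2.3), and sum over the faces of dimension $q$. The result is

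$$EN_k=(2\pi)^{-(p+q)/2}\,\frac{p!}{k!}\int J_k\,dm_q, \tag{2.10}$$

$$dm_q=\sum_{\dim F=q}1_{\{v\in F\}}\,\chi_F(s)\,\varphi(s)\,(1+u^2)^{-q/2-1}\,ds\,d\mu.$$

The measure $m_q$ depends on the norm and on $q$, but not on $p$ or $\psi$.

To identify it, repeat the calculation for the linear problem with $q$ parameters and deficiency $0$, including an arbitrary nonnegative function of $(\eta,u)$ in $\chi$. For this problem $|\ell|=|x|$ and $d\mathrm{vol}=(1+|x|^2)^{-(q+1)/2}dx$, so $J_0=I_q$. There is exactly one minimum. Hence the law of the pair (2.8) is the image of $(2\pi)^{-q}q!\,I_q\,dm_q$. Substitution in (2.10) gives (2.9). $\square$

## 3. Bounds for the Deficiency (Arbitrary Polyhedral Norms)

Let $G_k$ be a symmetric $k\times k$ matrix with density proportional to $e^{-|G|^2/4}$. Its diagonal entries have variance $2$ and the others have variance $1$. With $e_1$ the first coordinate vector, put

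$$\pi_k=\Pr(G_k\succ0),\qquad \beta_k(\tau)=E\,{\det}_+(G_k-\tau e_1e_1^T),\qquad\beta_k=\beta_k(0).$$

We use the known asymptotic relation

$$\log\pi_k=-\big(\tfrac14\log3+o(1)\big)k^2. \tag{3.1}$$

It belongs to the large deviation theory of [3], and the constant was evaluated in [7]; see also [8].

**Lemma 3.1.** *For $k\ge1$ and every symmetric matrix $M$,*

$$\Pr(G_k\succ M)\ge\tfrac12\pi_k\exp\big(-k|M|-|M|^2/4\big). \tag{3.2}$$

*Moreover,* (3.1) *holds with $\beta_k$ in place of $\pi_k$.*

*Proof.* By translation, the left side of (3.2) equals

$$E\big[1_{\{G_k\succ0\}}\exp\big(-\operatorname{tr}(G_kM)/2-|M|^2/4\big)\big].$$

The norm and the direction of $G_k$ are independent, and $E|G_k|^2=k(k+1)$. So the event $\{G_k\succ0,\ |G_k|\le2k\}$ has probability at least $\pi_k/2$, which gives (3.2). The second claim follows from (3.2) and

$$\Pr(G_k\succ I)\le\beta_k\le\big(E|G_k|^{k^2}\big)^{1/k}\pi_k^{1-1/k}\le(Ck)^k\pi_k^{1-1/k},$$

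where the middle inequality is Hölder's. $\square$

**Lemma 3.2.** *For a Kostlan system put $\theta=\sqrt{1-1/d}$ and $y=\sqrt d\,x$. Then*

$$|\ell|=|y|,\qquad d\mathrm{vol}=(1+|y|^2/d)^{-(p+1)/2}dy,$$

*and $H$ is distributed as $\theta G_p-\theta^2\eta\,\ell\ell^T$.*

*Proof.* Let $z=(1,x)/|(1,x)|$. For a direction $t$ write $(0,t)/|(1,x)|=\alpha z+h$ with $h\perp z$. In terms of symmetrised tensor products,

$$\psi't/\rho=d\alpha z^d+dz^{d-1}h,\qquad \psi''[t,t]/\rho=d(d-1)\big(\alpha^2z^d+2\alpha z^{d-1}h+z^{d-2}h^2\big).$$

The inner product of $z^{d-j}h^j$ and $z^{d-j}\tilde h^j$ is $(h^T\tilde h)^j/\binom dj$, and terms with different $j$ are orthogonal. So the metric is $d|h|^2$, which is $d$ times the metric of the hemisphere traced out by $z$. If $\vartheta=\arctan|x|$ is the polar angle, then $\log\rho=-d\log\cos\vartheta$. This gives the first two formulae.

Also $\ell^Tt=d\alpha$. Subtracting $2(d-1)\alpha\,\psi't/\rho$ from the second derivative gives

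$$S[t,t]=-d(d-1)\alpha^2=-\theta^2(\ell^Tt)^2,\qquad\Psi[t,t]=d(d-1)z^{d-2}h^2.$$

The covariance of $g^T\Psi$ is therefore $2\theta^2(d\,h^T\tilde h)^2$, which is that of $\theta G_p$. $\square$

The weight $w_m(|y|)$ has total mass $(2\pi/\eta^2)^{m/2}(1+u^2)$ on $R^m$. Under the normalised weight, $X_m=\eta^2|y|^2$ is a mixture of $\chi^2_m$ and $\chi^2_{m+2}$ variables. For a Kostlan system we obtain

$$R_k=\binom pk\Big(\frac\theta\eta\Big)^k\ \frac{E\big[(1+X_p/(d\eta^2))^{-(p+1)/2}\,\beta_k(\tau)\big]}{E\big[(1+X_q/\eta^2)^{-(q+1)/2}\big]},\qquad\tau=\theta\eta|\ell_K|^2. \tag{3.3}$$

Here $\eta$ and $u$ are held fixed, $X_p=\eta^2|\ell|^2$, and $X_0=0$.

We also need Gordon's inequalities [10], combined with Gaussian concentration. For an $n\times m$ standard Gaussian matrix $A$ and $t>0$, with probability at least $1-2e^{-t^2/2}$,

$$\big|\,\|Ay\|/b-\sqrt D\,\big|\le\sqrt m+t\quad\text{for all unit vectors }y. \tag{3.4}$$

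*Proof of Theorem 1.1.* (i) Lemma 3.2 gives $E\det_+H_K\le\beta_k$. Since $1+|y|^2/d\ge(1+|y|^2)/d$, it follows that $J_k\le\beta_kd^{(p+1)/2}I_p$.

To compare $I_p$ with $I_q$, write $y=(y',y'')\in R^q\times R^k$. By symmetry, the factor $|y|^2/p$ in $w_p$ may be replaced by $|y'|^2/q$ inside the integral. (If $q=0$ then $u=0$ and this term is absent.) Bound $e^{-\eta^2|y''|^2/2}$ by $1$ and integrate over $y''$. This gives

$$(2\pi)^{-k/2}\frac{I_p}{I_q}\le2^{-k/2}\frac{\Gamma((q+1)/2)}{\Gamma((p+1)/2)}=\prod_{j=q+1}^p\frac1{E\chi_j}\le1,$$

because $E\chi_1\,E\chi_2=1$ and $E\chi_j>1$ for $j\ge2$. Thus, whatever the outcome of the linear problem,

$$R_k\le d^{(p+1)/2}\binom pk\beta_k. \tag{3.5}$$

By Theorem 2.1 the same bound holds for $EN_k$.

Let $k>(1+\varepsilon)\sqrt{2p\log_3d}$. Then $k\ge\sqrt p$, so $\log\binom pk\le2k\log k$. By Lemma 3.1,

$$\log EN_k\le\tfrac14\log 3\,\big((1+\varepsilon)^{-2}-1+o(1)\big)k^2$$

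uniformly as $p\to\infty$. Summing over these $k$ and using Markov's inequality proves (i).

(ii) We may suppose that $D\ge p^2$, as otherwise there is nothing to prove. By (2.8) and (3.4), $\eta\ge\sqrt D/2$ outside an event of probability $2e^{-D/32}$. The $\beta_k$ are bounded. So by (3.5) and the hypothesis on $D$, the exceptional events contribute at most $Ce^{-D/64}$ to $\sum_kEN_k$.

By Jensen's inequality, the denominator in (3.3) is at least $\exp(-(q+1)(q+2)/(2\eta^2))$. Hence

$$R_k\le\frac{\beta_k}{k!}\Big(\frac p\eta\Big)^ke^{2p^2/\eta^2}.$$

It follows that

$$EN_0\le1+Cp/\sqrt D,\qquad\sum_{k\ge1}EN_k\le Cp/\sqrt D. \tag{3.6}$$

Almost surely the leading forms of the $f_i$ have no common real zero other than $0$. So $\|f\|$ is coercive and $\sum_kN_k\ge1$. The probability of two or more local minima is thus at most $\sum_kEN_k-1$. Now (3.6) and Lemma 2.1 give the result. $\square$

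The next lemma applies to every model (1.3). It reduces the problem to estimating $E\det_+H_K$.

**Lemma 3.3.** *Let $p\ge2$ and $T=(\eta^2+p+1)^{1/2}$. Suppose that $f_1=\dots=f_p=0$ has on average at most $\Delta$ solutions, that $|\ell|\le L$ with $L\ge1$, and that $E\det_+H_K\le MT^k$ for all $x,\eta,u$. Then*

$$EN_k\le\Delta L^2M\,(Cn/p)^p.$$

*Proof.* By (2.1), the mean number of solutions is $\mathrm{vol}(U)$ times a constant depending only on $p$. It equals $2$ for the unit sphere $S^p$. Hence $\mathrm{vol}(U)\le\Delta\,\mathrm{vol}(S^p)/2\le\Delta(C/p)^{p/2}$.

Using $(1+|y|^2)^{-(q+1)/2}\ge e^{-(p+1)|y|^2/2}$, we have

$$I_q\ge(2\pi)^{q/2}T^{-q}\big(1+u^2\eta^2/T^2\big),\qquad J_k\le\mathrm{vol}(U)\big(1+u^2\eta^2L^2\big)MT^k.$$

Therefore $R_k\le2^p\,\mathrm{vol}(U)L^2MT^{p+2}$.

In (2.8), $\|A\psi\|=v^TA\psi$. So $\eta$ is at most the spectral norm of an $n\times(q+1)$ Gaussian matrix, and $E_qT^{p+2}\le(Cn)^{p/2+1}$. Combining these bounds proves the lemma. $\square$

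**Lemma 3.4.** *Let the spectrum of a symmetric matrix $H$ be symmetric about $0$, and let $K$ be a uniformly distributed subspace of dimension $j\ge1$. Then $\Pr(H_K\succ0)\le\pi_j$.*

*Proof.* In suitable orthonormal coordinates the form is $2\sum_i\lambda_iy_iz_i$. Represent $K$ as the column space of a standard Gaussian matrix. Then $H_K$ is congruent to $X^TZ+Z^TX$, where $Z$ is standard Gaussian and independent of $X$.

Condition on $X$. If $X$ has a kernel, the form is not definite. Otherwise let $s_1,\dots,s_j>0$ be its singular values. Pass to its singular vectors, and divide row and column $i$ by $2^{1/4}\sqrt{s_i}$. The resulting congruent matrix has entries

$$\frac{s_i\zeta_{il}+s_l\zeta_{li}}{\sqrt{2s_is_l}},$$

where the $\zeta_{il}$ are independent and standard Gaussian. These entries are independent for $i\le l$. Their variance is $2$ on the diagonal and at least $1$ off it.

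Consider the probability of positive definiteness given the value $t$ of one off-diagonal entry. It is log-concave in $t$, since the positive definite cone is convex and marginals of log-concave functions are log-concave [17]. It is even in $t$, as one sees by changing the sign of a row and the corresponding column. So it is nonincreasing in $|t|$. Reducing the off-diagonal variances to $1$, one at a time, can therefore only increase the probability. $\square$

*Proof of Theorem 1.2.* This is the model (1.3) with $\psi=(\phi-z,\sigma)$, which is again austere. By (2.5), the vector $\nu_0=\hat\psi-\hat\psi'\ell$ is normal to the range of $\psi'$, and $\nu_0^T\hat\psi=1$. It lies in the span of $\psi$ and that range, so the distance from $\psi$ to the range is $\rho/|\nu_0|$. This distance is at least $\sigma$, and $\rho\le2\kappa\sigma$. Hence

$$\sqrt{1+|\ell|^2}=|\nu_0|\le2\kappa.$$

Let $g'$ be the projection of $g$ on the span of the values of $\Psi$, a space of dimension at most $p^2$. Then $H=\nu^T\psi''/\rho$ for the normal vector $\nu=g'+\eta\nu_0$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $H$ relative to $\psi'^T\psi'/\rho^2=I+\ell\ell^T$. They are symmetric about $0$ and bounded by $2\kappa^2|\nu|$. So the spectral norm of $H$ is at most $8\kappa^4(|g'|+2\kappa\eta)$.

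Fix $g$ and let $k\ge3$. Choose a hyperplane $V\subseteq\ell^\perp$, on which the two metrics agree. Let $V'$ be the orthogonal complement in $V$ of a top eigenvector of $H_V$. By interlacing, $H_{V'}$ is dominated by a form with eigenvalues $\lambda_2,\dots,\lambda_{p-1}$, and these are again symmetric about $0$.

The space $K\cap V'$ has dimension at least $k-2$, and its law is invariant under the orthogonal group of $V'$. A random $(k-2)$-dimensional subspace of it is therefore uniformly distributed in $V'$. By Lemma 3.4, $\Pr(H_K\succ0\mid g)\le\pi_{k-2}$.

Averaging over $g$ gives $E\det_+H_K\le\pi_{k-2}(p\kappa)^{Ck}T^k$. By Lemma 3.3 and (3.1),

$$EN_k\le\Delta\,(Cn/p)^p\,(p\kappa)^{Ck}e^{-ck^2}.$$

If the constant in the theorem is large enough, the sum over all $k$ exceeding the stated bound is at most $e^{-p}$. $\square$

*Example 3.1.* Consider $m_1\times m_2$ matrices $X$ of rank $r$, so that $p=r(m_1+m_2-r)$. In singular vector coordinates, let $X_{12}$ and $X_{21}$ be the off-diagonal blocks of a tangent vector. The second fundamental form is $2X_{21}\Sigma^{-1}X_{12}$, where $\Sigma$ contains the nonzero singular values. The isometry $X_{21}\mapsto-X_{21}$ reverses its sign, so the model is austere. Its principal curvatures are at most $1/\sigma_r(X)$.

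Apart from a null set, the model has the quadratic parametrisation $\left[\begin{smallmatrix}I\\Y\end{smallmatrix}\right]Z$ in $p$ variables. By Bézout's theorem we can take $\Delta=2^p$. Put $\kappa=e^{\sqrt p}$, and restrict attention to $|X-z|<\kappa\sigma$ and $\sigma_r(X)>\sigma/\kappa$. With probability at least $1-e^{-p}$, every local $L_1$ fit in this region interpolates at least

$$p-C\sqrt{p\log(2n/p)}$$

of the noisy measurements. The same bound holds for the number of extremal residuals in the maximum norm.

A holomorphic immersion, regarded as a real map, is also austere, because $t\mapsto it$ reverses the sign of $\phi''[t,t]$. If it is polynomial of degree $d$, we can take $\Delta=d^p$.

*Example 3.2.* Austerity cannot simply be omitted. Let the model be the sphere of radius $p^{-3}$ about $z=0$ in $R^{p+1}$. Take $\sigma=1$, $n=2p$, and the $L_1$ norm. Conditions (a) and (b) hold with $\kappa=p^3$ and $\Delta=2$. With probability tending to $1$, every $|\xi_i|$ exceeds $p^{-2}$ and every row of $A$ has length at most $2\sqrt p$. Then no residual vanishes anywhere, and the minimum has deficiency $p$.

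## 4. Sharpness of the Bounds ($L_1$ Norm Case)

We first evaluate the mean counts at fixed degree.

**Theorem 4.1.** *Consider Kostlan systems of fixed degree $d\ge2$ in the $L_1$ norm. Let $p\to\infty$ and $n/p\to\infty$, and put*

$$\Lambda=\frac\pi2\Big(1-\frac1d\Big)\frac{p^2}n.$$

(i) *If $\Lambda\to\Lambda_0\in(0,\infty)$ then, for each fixed $k$,*

$$EN_k\to e^{\Lambda_0/2}\,\Lambda_0^{k/2}\,\beta_k/k!\,.$$

(ii) *If $\Lambda\to\infty$ and $k/\sqrt\Lambda\to\alpha\in[0,\infty)$, then*

$$\Lambda^{-1}\log EN_k\to\tfrac12-\tfrac14\alpha^2\log3.$$

*Proof.* In the linear problem at least $n-p$ components of $v$ equal $\pm1$, so $\sqrt{n-p}\le|v|\le\sqrt n$. Take $t=(np)^{1/4}$ in (3.4). Then

$$\eta^2=(1+o(1))\,2n/\pi \tag{4.1}$$

outside an event of probability $2e^{-\sqrt{np}/2}$. By (3.5), the contribution of that event to $EN_k$ is eventually below $e^{-Mp}$ for every fixed $M$. Since $\Lambda=o(p)$, it can be ignored. The remaining estimates are uniform in $u$ and in $\eta$ satisfying (4.1).

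In both cases $q/p\to1$. For fixed $\varepsilon>0$, the ratios $X_p/p$ and $X_q/p$ lie within $\varepsilon$ of $1$ outside events whose probability is exponentially small in $p$. Since $p^2/\eta^2=o(p)$, the denominator of (3.3) is $\exp(-(1+o(1))p^2/(2\eta^2))$. Likewise the numerator, without the factor $\beta_k(\tau)$, is $\exp(-(1+o(1))p^2/(2d\eta^2))$. The latter estimate remains true when the expectation is restricted to an event of probability $1-o(1)$.

By (2.7), $E\tau\le Ck/\eta$. Hence $\tau\le k/\sqrt\eta$ with probability $1-o(1)$. As $\beta_k(\tau)$ is nonincreasing, we conclude that

$$R_k=\binom pk\Big(\frac\theta\eta\Big)^ke^{(1/2+o(1))\Lambda}\,\tilde\beta,\qquad\beta_k(k/\sqrt\eta)\le\tilde\beta\le\beta_k.$$

Also $\theta p/\eta=(1+o(1))\sqrt\Lambda$. Part (i) now follows from the continuity of $\beta_k(\tau)$ at $0$.

In part (ii), the logarithm of $\binom pk(\theta/\eta)^k$ is $O(\sqrt\Lambda\log\Lambda)$. Further, $\beta_k(\tau)\ge\Pr(G_k\succ I+\tau e_1e_1^T)$. So Lemma 3.1 gives $\log\tilde\beta=-\frac14k^2\log3+o(\Lambda)$, and (ii) follows. $\square$

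*Remark.* (i) Combine the theorem with (3.6). In this range, the mean number of minima at which second order convergence fails tends to $0$ if and only if $n/p^2\to\infty$.

(ii) By letting $n/p$ grow slowly, we obtain $EN_k\to\infty$ with $k/\sqrt p$ tending to $0$ as slowly as we please.

(iii) As $\Lambda_0\to\infty$, the limits in part (i) are largest at $k\sim\log_3\Lambda_0$, and the share of $k=0$ in their sum tends to $0$.

A large mean can be caused by rare events. Our last theorem gives a family in which deficiencies of square root order occur with high probability.

**Theorem 4.2.** *Let $U=S^p$ and $\psi(z)=z^{\otimes d}$. Take the $L_1$ norm and $p<n\le2p$. There are absolute constants $c_0,C_0>0$ such that, if $p^{C_0}\le d\le e^p$, the largest deficiency of a local minimum lies between*

$$c_0\sqrt{p\log d}\quad\text{and}\quad C_0\sqrt{p\log d}$$

*with probability tending to $1$ as $p\to\infty$.*

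*Proof.* Here $\ell=0$ and $S=-I$, because $|\psi|=1$. The metric and $\Psi$ are as in Lemma 3.2. So $E\det_+H_K\le\beta_k$, and we can take $\Delta=2d^{p/2}$. The upper bound follows from Lemmas 3.1 and 3.3.

For the lower bound put $k=\lceil c_0\sqrt{p\log d}\rceil$ and $q=p-k$. We look for a minimum near each of many almost independent points. A cap of angular radius $\vartheta$ covers at most a fraction $\vartheta^p/2$ of the sphere. Hence there are $M=\lceil d^{p/4}\rceil$ points $z_j$ with $|z_i^Tz_j|\le\cos(d^{-1/4})$ for $i\ne j$. Near one of them, $z$, use the coordinates $y\in z^\perp$ in which the residuals are

$$\tilde f_i(y)=\Big(1+\frac{y^Ty}d\Big)^{-d/2}f_i\Big(z+\frac y{\sqrt d}\Big)=\Big(1+\frac{y^Ty}d\Big)^{-d/2}\sum_m\binom dm^{1/2}d^{-m/2}\langle\Gamma_{im},y^{\otimes m}\rangle.$$

The $\Gamma_{im}$ are independent standard Gaussian symmetric tensors. In particular the values and gradients at $0$ are standard Gaussian. The Hessian of $\tilde f_i$ at $0$ is $\theta G^{(i)}-\tilde f_i(0)I$, where the $G^{(i)}$ are further independent copies of $G_p$.

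*Step 1: derivative bounds.* We have $\Pr(|\Gamma_{im}|>p^{m/2}+2p+m)\le e^{-(2p+m)^2/2}$ and $M\le e^{p^2}$. So, with probability tending to $1$, none of these events occurs at any $z_j$. The coefficients in the sum are at most $1/\sqrt{m!}$. It follows that $|\tilde f_i|\le Cp$ for complex $y$ with $|y|\le p^{-1/2}$. By Cauchy's estimates, for large $p$,

$$\text{the derivatives of each }\tilde f_i\text{ of orders }1,2,3\text{ have norm at most }p^3\text{ on }|y|\le1/p. \tag{4.2}$$

*Step 2: a local event.* Put $\delta=p^{-20}$, $r=(\tilde f_1,\dots,\tilde f_q)$ and $h=\sum_{i>q}\tilde f_i$. Let $\mathcal E_j$ be the event that, at $z=z_j$,

(a) $\|r(0)\|_1\le\delta^3$, $|\nabla h(0)|\le\delta^2$, and $1/p\le\tilde f_i(0)\le2/p$ for $i>q$;

(b) the least singular value of $r'(0)$ is at least $1/p$;

(c) $h''(0)\succeq I$ on $K=\ker r'(0)$.

Condition (a) has probability at least $p^{-Cp}$. Condition (b) is independent of (a). It has probability at least $1/2$, since $E\operatorname{tr}(r'(0)r'(0)^T)^{-1}=q/(k-1)$.

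Given values and gradients satisfying (a) and (b), the form in (c) is distributed as $\theta\sqrt{n-q}\,G_k-h(0)I$, with $h(0)\le4$. So (c) has conditional probability at least $\Pr(G_k\succ5I)\ge e^{-Ck^2}$, by (3.2). If $c_0$ is small and $C_0$ is large, the common probability $p_*$ of the events $\mathcal E_j$ is therefore at least $d^{-p/8}$.

*Step 3: the event produces a minimum.* Suppose that $\mathcal E_j$ and (4.2) hold. On $|y|\le\delta$ the residuals with $i>q$ are positive, so $\|\tilde f\|_1=h+\|r\|_1$. At $y=0$ this is at most $h(0)+\delta^3$.

Let $|y|=\delta$. If the distance from $y$ to $K$ is at least $\delta^{3/2}$, then (a) and (b) give

$$\|\tilde f(y)\|_1-h(0)\ge\delta^{3/2}/p-Cp^4\delta^2.$$

Otherwise (a) and (c) give

$$\|\tilde f(y)\|_1-h(0)\ge h(y)-h(0)\ge\delta^2/2-Cp^4\delta^{5/2}.$$

For large $p$ both bounds exceed $\delta^3$. So there is a local minimum inside the ball. At most $q$ residuals vanish there, and its deficiency is at least $k$.

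*Step 4: some event occurs.* The event $\mathcal E_j$ depends only on the projections of the rows of $A$ on the span of the tensors $z_j^{d-m}y^m$, $m\le2$. This space has an orthonormal basis of at most $(p+2)^2$ tensors. Each is a sum of at most $d^2$ products of unit vectors, with coefficients at most $1$, and each product has at least $d-2$ factors equal to $z_j$. The largest correlation between two of these spaces is therefore at most

$$(p+2)^2d^4\cos^{d-4}(d^{-1/4})\le e^{-\sqrt d/4}.$$

For jointly Gaussian vectors, the largest correlation between arbitrary square integrable functions equals that between linear functions [12, Chap. 10]. Chebyshev's inequality now gives

$$\Pr(\text{no }\mathcal E_j\text{ occurs})\le\frac1{Mp_*}+\frac{e^{-\sqrt d/4}}{p_*}\to0.\qquad\square$$

## 5. Conclusion

In the Gaussian problems (1.3) with a polyhedral norm, the generalised Gauss-Newton method is almost surely second order convergent exactly at the minima of deficiency $0$. The mean number of minima of each deficiency depends on the norm only through two scalar statistics of a random linear problem. For Kostlan systems, and for austere models under the bounds of Theorem 1.2, every local minimum comes within about $\sqrt p$ of the rank which strong uniqueness requires, with high probability and apart from the stated logarithmic terms. For Kostlan systems of fixed degree in the $L_1$ norm, strong uniqueness itself holds with probability tending to $1$ when $n/p^2\to\infty$.

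The proofs use the Gaussian distribution of the measurements throughout. At fixed degree the lower bounds concern means only, and we have no lower bound for austere models. It would be of interest to know whether the global minimum has a much smaller deficiency than the worst local minimum.
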